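# WASSERSTEIN SINGULAR VECTORS WITHOUT A FIXED POINT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein singular vectors are a metric on the rows and a metric on the columns of a nonnegative matrix, each proportional to the transport distance induced by the other. Anonymous (2026) proved that they exist for every unlumpable matrix, and hence for almost every matrix, using Brouwer's fixed point theorem. We prove the full statement by a short elementary argument. We relax the eigen-equation to an inequality, take the least constant for which it has a nonzero solution, and repeatedly average that solution with its rescaled image. The averages decrease, and minimality forces one positive distance to stay fixed, so the limit is a nonzero eigenvector. The same argument yields the accompanying rigidity theorem.

## 1 INTRODUCTION

The rows of a nonnegative data matrix can be read as distributions on its columns, and the columns as distributions on its rows. Optimal transport then turns a metric on either side into a metric on the other. Huizing et al. (2022) asked for a pair of metrics that this operation reproduces up to scale, and left existence without regularization open. Anonymous (2026) proved it for all matrices whose rows and columns admit no nontrivial consistent merging, and showed that almost every matrix is of this kind.

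That proof applies Brouwer's theorem to a normalized transport map. The dependence is substantial: its Lean formalization derives Brouwer's theorem from singular homology. The proof leaves one elementary fact unused, namely that *larger ground costs give larger transport costs*. With this fact, a minimum over a compact set and the limit of a decreasing sequence suffice.

The contributions of this note are:

- A self-contained proof of the existence theorem, with all its clauses, from three short lemmas and Fubini's theorem (Theorem 1).
- A proof of the rigidity theorem from the same lemmas, with no quotient construction (Theorem 2).

## 2 WASSERSTEIN SINGULAR VECTORS

Let $X$ and $Y$ be finite sets with at least two elements each. Let $\pi$ be a probability distribution on $X\times Y$ whose marginals $\mu_X,\mu_Y$ are everywhere positive. Its normalized rows and columns are $\varphi_x=\pi(x,\cdot)/\mu_X(x)$ and $\psi_y=\pi(\cdot,y)/\mu_Y(y)$. The problem is to solve

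$$\mathcal W_2^{d_Y}(\varphi_x,\varphi_{x'})=\lambda\,d_X(x,x'),\qquad \mathcal W_2^{d_X}(\psi_y,\psi_{y'})=\lambda\,d_Y(y,y')\tag{1}$$

for all $x,x',y,y'$. Here $\mathcal W_2^d(\alpha,\beta)^2$ is the minimum of $\mathbb E\,d(U,U')^2$ over all couplings, that is, over jointly distributed $U\sim\alpha$ and $U'\sim\beta$.

**Notation.** Let $\mathcal{PM}$ be the closed convex cone of pairs $v=(v_X,v_Y)$ of pseudometrics on $X$ and $Y$. A pair is *positive* if both components are metrics. Inequalities, squares and square roots are taken entrywise, and $\|v\|$ is the largest absolute value of an entry. On pairs of nonnegative matrices define $T$ by

$$(Tv)_X(x,x')=\min_{U\sim\varphi_x,\;U'\sim\varphi_{x'}}\mathbb E\,v_Y(U,U'),\qquad (Tv)_Y(y,y')=\min_{U\sim\psi_y,\;U'\sim\psi_{y'}}\mathbb E\,v_X(U,U').$$

For $\lambda\ge0$, equation (1) says that $T(d^2)=\lambda^2d^2$.

**Lumpings.** The hypothesis is that of Anonymous (2026).

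**Definition 1 (Lumpings).** A *lumping* of $\pi$ consists of a partition of $X$ and a partition of $Y$ into classes such that

1. $\varphi_x(B)=\varphi_{x'}(B)$ whenever $x,x'$ share a class and $B$ is a class of $Y$;
2. $\psi_y(A)=\psi_{y'}(A)$ whenever $y,y'$ share a class and $A$ is a class of $X$.

It is *discrete* if all classes are singletons, and *indiscrete* if each side is a single class. We call $\pi$ *unlumpable* if it has no other lumping.

**Existence.** The following two results are Theorems 1 and 2 of Anonymous (2026).

**Theorem 1 (Existence).** *For every unlumpable $\pi$, equation (1) has a solution with $\lambda\in(0,1]$ in which $d_X$, $d_Y$, $d_X^2$ and $d_Y^2$ are all metrics. The unlumpable $\pi$ have full Lebesgue measure in the simplex of distributions on $X\times Y$.*

Section A contains the proof. Its idea is to take the least $\mu\ge0$ for which $Tv\le\mu v$ has a nonzero solution in $\mathcal{PM}$, and then to replace $v$ repeatedly by the midpoint of $v$ and $Tv/\mu$. The sequence decreases. Once the inequality is strict in an entry, it stays strict there. If the limit were zero, the inequality would eventually be strict in all nonzero entries at once, and $\mu$ could be lowered.

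**Theorem 2 (Rigidity).** *The distribution $\pi$ is unlumpable exactly when every solution $(d,\lambda)$ of (1) with $0\ne d\in\mathcal{PM}$ has $d$ positive and $\lambda>0$.*

To obtain a degenerate solution from a lumping, we run the same argument among the pairs that vanish inside its classes. Table 1 compares the two proofs.

Table 1: The steps that change.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Nonzero eigenvector | Brouwer's theorem on a slice of the cone | A minimum and a decreasing sequence |
| $\lambda\le1$ | A spread contraction inequality, applied twice | Part of the construction |
| $\lambda>0$ | Construction of a second lumping | Set one component to zero |
| Almost every $\pi$ | Zero sets of multivariate polynomials | At most one solution on each line |
| Degenerate solutions | Quotient coupling, pullback lemma, two cases | The same lemma on a smaller cone |

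**Remark 1.** The construction identifies the eigenvalue it produces:

$$\lambda^2=\min_{v\in\mathcal{PM}\text{ positive}}\ \max_e\ \frac{(Tv)(e)}{v(e)},$$

where $e$ runs over the off-diagonal entries of both components. It also never uses that the $\varphi_x$ and the $\psi_y$ come from a common $\pi$.

## 3 RELATED WORK

**Wasserstein singular vectors.** Huizing et al. (2022) record that the transport map is monotone, homogeneous and Lipschitz, and they bound its singular values with the maximum norm. From Anonymous (2026) we keep the passage to squared distances, the cone $\mathcal{PM}$, the lumping formed by zero distances, and the reduction of genericity to equalities of block masses. All of these are reproved below. That paper also averages a pair with its image, in order to avoid a vanishing denominator. Its duality bounds take a solution of (1) as given and are not treated here. The triangle inequality in Lemma 1 is the standard gluing argument (Villani, 2009).

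**Eigendistances of Markov chains.** Völlering (2017) solves the one-sided problem with Schauder's theorem, under continuity and nondegeneracy assumptions. The link between zero distances and lumpings appears in his Proposition 3.1. Seeking a solution beneath a prescribed pseudometric, as we do for Theorem 2, appears in his Theorem 2.5.

**Perron–Frobenius theory.** Eigenvector statements like Lemma 2 are classical (see Lemmens & Nussbaum, 2012), and our proof combines familiar ideas. Optimizing the constant in an eigen-inequality goes back to Collatz (1942) and Wielandt (1950). The midpoint iteration is that of Krasnoselskii (1955). Lins (2023) uses the fact that averaged monotone maps preserve strict inequalities to prove convergence, assuming that an eigenvector exists. The closest argument we know is Theorem 8 of Gaubert & Gunawardena (2004), which finds a coordinate that never drops below its initial value along a rescaled orbit in the open orthant. It takes entrywise minima of iterates, which can destroy the triangle inequality. Midpoints preserve it.

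## 4 OUTLOOK

The iteration starts from a minimizer obtained by compactness, so the proof does not by itself give an algorithm. It also leaves open the question of Anonymous (2026) whether the metrics are unique up to scale.

## AI USE STATEMENT

This note was written by an AI model, Claude. Its proofs have not been machine-verified.

## A PROOFS FOR SECTION 2

Every argument written for rows also applies to columns, with $X$ and $Y$ exchanged.

### A.1 The transport map

**Lemma 1 (Transport).** *The map $T$ is monotone and positively homogeneous, satisfies $\|Tv-Tw\|\le\|v-w\|$, and sends $\mathcal{PM}$ into itself.*

*Proof.* Each entry of $Tv$ is a minimum of weighted averages of entries of $v$, over a nonempty compact set of weights that does not depend on $v$. This gives the first three properties.

Let $v\in\mathcal{PM}$. Then $Tv\ge0$, the coupling $U'=U$ gives a zero diagonal, and exchanging $U$ with $U'$ gives symmetry. For the triangle inequality, fix optimal couplings for $(x,x')$ and for $(x',x'')$. Draw $U'\sim\varphi_{x'}$, and then draw $U$ and $U''$ from the conditional laws of these two couplings given $U'$. The pair $(U,U'')$ couples $\varphi_x$ with $\varphi_{x''}$, so

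$$(Tv)_X(x,x'')\le\mathbb E\,v_Y(U,U'')\le\mathbb E\,v_Y(U,U')+\mathbb E\,v_Y(U',U'')=(Tv)_X(x,x')+(Tv)_X(x',x'').\qquad\square$$

### A.2 An eigenvector from the least inequality

**Lemma 2 (Descent).** *Let $K\subseteq\mathcal{PM}$ be a closed convex cone with $T(K)\subseteq K$, and suppose $T\delta\le\delta$ for some nonzero $\delta\in K$. Then $Tv=\mu v$ for some nonzero $v\in K$ and some $\mu\in[0,1]$.*

*Proof.* The set

$$C=\{(t,w)\in[0,1]\times K:\ \|w\|=1,\ Tw\le tw\}$$

is compact and contains $(1,\delta/\|\delta\|)$. Choose $(\mu,v_0)\in C$ with $\mu$ least. If $\mu=0$, then $Tv_0=0$ and we are done. Otherwise put

$$S=T/\mu,\qquad v_{n+1}=\tfrac12(v_n+Sv_n)\in K.$$

If $Sv_n\le v_n$, the midpoint $v_{n+1}$ lies between the two, and monotonicity gives

$$Sv_{n+1}\le Sv_n\le v_{n+1}\le v_n.\tag{2}$$

Since $Sv_0\le v_0$, induction gives (2) for all $n$. So the nonnegative sequence $v_n$ decreases to some $v\in K$, and $Sv=v$ by continuity. It remains to show that $v\neq0$.

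Call an entry $e$ *slack* at step $n$ if $(Sv_n)(e)<v_n(e)$. An entry decreases only when it is slack. In that case the middle inequality of (2) is strict at $e$, so $e$ is slack at the next step, and hence at all later steps.

Suppose $v=0$. Then every nonzero entry of $v_0$ decreases at some step. There are finitely many entries, so at some step $n$ all of these are slack. In the remaining entries both $v_n$ and $Sv_n$ vanish, by (2). Hence $v_n\ne0$ and $Sv_n\le\theta v_n$ for some $\theta\in[0,1)$. Then $(\theta\mu,\,v_n/\|v_n\|)\in C$, contrary to the choice of $\mu$. $\square$

### A.3 Unlumpability gives positivity

**Lemma 3 (Positivity).** *Let $\pi$ be unlumpable. If $0\ne d\in\mathcal{PM}$ and $T(d^2)=\mu d^2$ with $\mu\geq 0$, then $d$ is positive and $\mu>0$.*

*Proof.* Partition $X$ and $Y$ into classes of points at $d$-distance zero. If $x,x'$ share a class, an optimal coupling of $\varphi_x$ and $\varphi_{x'}$ has

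$$\mathbb E\,d_Y(U,U')^2=\mu\,d_X(x,x')^2=0.$$

So $U$ and $U'$ share a class almost surely, and $\varphi_x(B)=\varphi_{x'}(B)$ for every class $B$. The same holds for columns, so the classes form a lumping. It is not indiscrete, because $d\ne0$. It is therefore discrete, which means that $d$ is positive.

If $\mu=0$, the nonzero pair $(d_X,0)$ also satisfies the hypothesis, because $T(d_X^2,0)=\big(0,(T(d^2))_Y\big)=0$. This pair is not positive, contradicting what was just proved. $\square$

### A.4 Proof of Theorem 1

*Existence.* Let $\delta\in\mathcal{PM}$ have all off-diagonal entries equal to $1$. By Lemma 1, $T\delta$ has zero diagonal and entries at most $1$, so $T\delta\le\delta$. Lemma 2 with $K=\mathcal{PM}$ gives a nonzero $v\in\mathcal{PM}$ and $\mu\in[0,1]$ with $Tv=\mu v$.

Put $d=\sqrt v$ and $\lambda=\sqrt\mu$. They solve (1), and $d\in\mathcal{PM}$ because $\sqrt{a+b}\le\sqrt a+\sqrt b$. By Lemma 3, $\lambda>0$ and $d$ is positive. Hence $d^2=v$ is a pair of metrics too.

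*Almost every $\pi$.* The boundary of the simplex is null, so consider only $\pi$ with positive entries. Fix $x\ne x'$ and a nonempty proper subset $B\subset Y$, and pick $y\in B$ and $y'\notin B$. Moving mass $s$ from $(x,y')$ to $(x,y)$ changes $\varphi_x(B)$ by $s/\mu_X(x)$ and leaves $\varphi_{x'}$ unchanged. So the relatively closed set

$$\{\pi:\ \varphi_x(B)=\varphi_{x'}(B)\}$$

meets each line in this direction at most once, and it is null by Fubini's theorem. Discard these finitely many sets and their counterparts for columns.

For any remaining $\pi$, a lumping that merges two rows can have no proper class in $Y$, so it merges all columns. Likewise, a lumping that merges two columns merges all rows. Since $|X|,|Y|\ge2$, a lumping that merges anything is indiscrete. Thus $\pi$ is unlumpable. $\square$

### A.5 Proof of Theorem 2

A solution of (1) with $0\ne d\in\mathcal{PM}$ has $\lambda\ge0$, since the left-hand sides are nonnegative. For unlumpable $\pi$ the conclusion is therefore Lemma 3.

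Conversely, take a lumping that is neither discrete nor indiscrete. Let $K\subseteq\mathcal{PM}$ be the closed convex cone of pairs that vanish inside its classes. If $x,x'$ share a class, draw $U\sim\varphi_x$, and draw $U'$ from $\varphi_{x'}$ conditioned on the class of $U$. The two rows give each class the same mass, so this is well defined and $U'\sim\varphi_{x'}$. This coupling has cost zero for every $v\in K$. The same holds for columns, so $T(K)\subseteq K$.

Let $\delta\in K$ equal $1$ between different classes. It is nonzero because the lumping is not indiscrete. Also $T\delta\le\delta$, because $T\delta$ lies in $K$ and has entries at most $1$. Lemma 2 gives a nonzero $v\in K$ with $Tv=\mu v$. Then $(\sqrt v,\sqrt\mu)$ solves (1), and $\sqrt v\in\mathcal{PM}$ is not positive because the lumping is not discrete. $\square$
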